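\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arccosh}{arccosh}

\title{\bf Non-universal eigenvalue rigidity for the circular unitary ensemble in a commensurate potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
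We ask how far the eigenvalues of a random unitary matrix stray from the regular $N$-gon when a periodic potential tries to hold them in place.
Consider the circular unitary ensemble of size $N$ in a fixed bounded potential that is repeated $\Lambda$ times around the circle, where $N/\Lambda$ is a fixed integer.
We show that the largest deviation of the ordered eigenangles is $(2c(\tau)+o(1))\log N/N$ in probability.
Here $1-\tau$ is the squared modulus of one Verblunsky coefficient, and $c$ is an explicit function with $\sqrt\tau<c(\tau)<1$ for $\tau<1$.
In contrast, the maximum of the logarithm of the modulus of the characteristic polynomial is $(1+o(1))\log N$ for every such potential.
Both constants come from a Fisher--Hartwig exponent, which we compute and which is not quadratic when $\tau<1$.
If $N/\Lambda$ converges to a non-integer, the exponent and the constants are those of the ensemble without potential.
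\end{abstract}

\section{Introduction and results}

The eigenangles $0\le\theta_1<\dots<\theta_N<2\pi$ of the circular unitary ensemble (CUE) are almost equally spaced.
Arguin, Belius and Bourgade \cite{ABB} proved that
\begin{equation}\label{eq:ABB}
 \frac{N}{\log N}\max_{1\le k\le N}\Big|\theta_k-\frac{2\pi k}{N}\Big|\to 2
\end{equation}
in probability. After unfolding, the same constant appears for Hermitian unitary ensembles with a one-cut regular potential \cite{CFLW}. Those potentials vary on the macroscopic scale.

In this paper we ask whether a potential with wells on the scale of the eigenvalue spacing changes the order $\log N/N$, or the constant, or neither.
Let $\T$ be the unit circle and $dm$ the normalized arc length.
Fix a bounded measurable function $V:\T\to\R$, and set $w=e^{-V}$ and $V_\Lambda(u)=V(u^\Lambda)$ for a positive integer $\Lambda$.
Let $U$ be a unitary matrix whose eigenvalues $u_1,\dots,u_N$ have the distribution
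\begin{equation}\label{eq:density}
 \frac1{Z_N}\prod_{1\le j<k\le N}|u_j-u_k|^2\prod_{j=1}^N e^{-V_\Lambda(u_j)}\,dm(u_j).
\end{equation}
Baik \cite{Baik} found all correlation functions of this ensemble for rational $N/\Lambda$. He extended work of Forrester on the case $N=\Lambda$; see the account in \cite{Baik}.
These results concern finitely many points at a time, whereas \eqref{eq:ABB} depends on large deviations at all scales between $1/N$ and $1$.

Let $\pi_n$ be the monic orthogonal polynomial of degree $n$ for the weight $w$. We let $N\to\infty$ in one of two regimes, and in each we define two numbers $\tau$ and $L$.
\begin{itemize}
\item \emph{Resonant:} $N=n\Lambda$ for a fixed integer $n\ge1$. We set $\tau=1-|\pi_n(0)|^2$ and $L=\Lambda$.
\item \emph{Non-resonant:} $L:=\dist(N,\Lambda\Z)\ge c_0N$ for a fixed $c_0>0$. We set $\tau=1$.
\end{itemize}
The second regime includes the case when $N/\Lambda$ converges to a non-integer. In both regimes $0<\tau\le1$, $L\le N$, and $L/N$ is bounded below.
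\emph{All results assume that $V$ is fixed and bounded and that we are in one of these two regimes.}
Constants may depend on $V$, on $n$ or $c_0$, and on fixed parameters, but not on $N$ or on points of $\T$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

\subsection{Schur functions}

We start from an exact identity. For a partition $\mu$, let $s_\mu$ be the Schur function and let $d(\mu)=\#\{j:\mu_j\ge j\}$ be the side of the Durfee square.

\begin{lemma}\label{lem:schur}
If $|\mu|,|\nu|<L$, then $\E\big[s_\mu(U)\overline{s_\nu(U)}\big]=\delta_{\mu\nu}\,\tau^{d(\mu)}$.
\end{lemma}

\begin{proof}
Set $E_\mu=\{\mu_j+N-j:1\le j\le N\}$ and $m_k=\int u^kw(u^\Lambda)\,dm$. By Andr\'eief's identity, the expectation equals
\[
 \det(m_{k-l})_{k\in E_\mu,\,l\in E_\nu}\Big/\det(m_{k-l})_{k,l\in E_\emptyset}.
\]
Since $m_k=0$ unless $\Lambda$ divides $k$, the numerator vanishes unless $E_\mu$ and $E_\nu$ have equally many elements in each residue class modulo $\Lambda$.

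Let $(\alpha_1,\dots,\alpha_d\,|\,\beta_1,\dots,\beta_d)$, $d=d(\mu)$, be the Frobenius coordinates of $\mu$.
The set $E_\mu$ is obtained from $E_\emptyset=\{0,\dots,N-1\}$ by inserting the numbers $N+\alpha_i$ and removing the numbers $N-1-\beta_i$.
Since $\alpha_1+\beta_1+1\le|\mu|<\Lambda$, these $2d$ numbers lie in different classes. Moreover, each insertion adds the next element of its class, and each removal deletes the last one.
Hence the sizes of the classes determine $\mu$, which proves the orthogonality.

When $\mu=\nu$, a class of size $k$ contributes the $k\times k$ Toeplitz determinant $\Delta_k$ of $w$, with $\Delta_0=1$.
In the resonant regime all classes of $E_\emptyset$ have size $n$, so the ratio is $(\Delta_{n+1}\Delta_{n-1}/\Delta_n^2)^d$. The Szeg\H{o} recurrence gives $\Delta_{n+1}\Delta_{n-1}/\Delta_n^2=\|\pi_n\|^2/\|\pi_{n-1}\|^2=\tau$.
In the non-resonant regime write $N=n\Lambda+k$ with $n\ge 0$ and $L\le k\le\Lambda-L$. The insertions go into classes of size $n$ and the removals come from classes of size $n+1$, so the ratio is $1$.
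\end{proof}

Let $F(u)=\sum_{k\ge1}f_ku^k$ be analytic in a neighborhood of the closed unit disc. Let $s_\mu[F]$ be the value of $s_\mu$ when the $k$th power sum is set equal to $kf_k$. The Cauchy identity gives
\begin{equation}\label{eq:cauchy}
 e^{\tr F(U)}=\sum_\mu s_\mu[F]\,s_\mu(U),\qquad \sum_\mu|s_\mu[F]|^2=e^{\sum k|f_k|^2}.
\end{equation}
In view of Lemma~\ref{lem:schur} we define
\begin{equation}
 \Phi(F)=\sum_\mu\tau^{d(\mu)}|s_\mu[F]|^2 .
\end{equation}
Let $b=e^{F-\bar F}$ on $\T$, and let $H=(b_{j+k+1})_{j,k\ge0}$ be the Hankel matrix of its Fourier coefficients.

\begin{theorem}\label{thm:szego}
For every polynomial $F$ with $F(0)=0$,
\begin{equation}\label{eq:szego}
 \lim_{N\to\infty}\E\, e^{2\re\tr F(U)}=\Phi(F)=e^{\sum k|f_k|^2}\det\big(1-(1-\tau)HH^*\big).
\end{equation}
The traces $\tr U,\tr U^2,\dots$ converge jointly in distribution, and the limit is Gaussian if and only if $\tau=1$.
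\end{theorem}

For $V=0$, Lemma~\ref{lem:schur} is the orthogonality behind the moment formula of Diaconis and Shahshahani \cite{DS}, and \eqref{eq:szego} is the strong Szeg\H{o} theorem.
The existence of the limit is covered by the theory of right limits of Breuer and Duits \cite{BD} and of Duits and Kozhan \cite[Theorems 2.7 and 2.8]{DK}.
The latter paper evaluates the limit for constant Verblunsky coefficients and asks for formulas in other cases. Formula \eqref{eq:szego} is the case of one isolated coefficient at the index $N-1$.
For us it is a preliminary step: the main results concern singular test functions, which those theorems do not cover.

\subsection{Moments of the characteristic polynomial}

Set
\[
 X_N(z)=\log\det(1-zU)=\sum_{j=1}^N\log(1-zu_j),\qquad |z|\le1,\quad z\neq\bar u_j,
\]
with the principal branch in each term. For $y>-1$ define
\[
 \cA(y)=\Big(\frac{\arccosh y}{2\pi}\Big)^2\quad(y\ge1),\qquad \cA(y)=-\Big(\frac{\arccos y}{2\pi}\Big)^2\quad(y\le1).
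\]
This function is real analytic. For $p=s+it$ with real $s$ and $t$, set
\begin{equation}\label{eq:psi}
 \psi(p)=s^2+\cA\big(\tau\cosh2\pi t+(1-\tau)\cos2\pi s\big).
\end{equation}

\begin{theorem}\label{thm:FH}
Fix $p\in\C$ with $\re p>-\frac12$. As $N\to\infty$, uniformly in $\omega\in\T$,
\begin{equation}
 \E\,e^{2\re(pX_N(\omega))}\asymp N^{\psi(p)}.
\end{equation}
\end{theorem}

The left-hand side is a ratio of two Toeplitz determinants, one of which has a Fisher--Hartwig singularity.
For $\tau=1$ we recover the exponent $|p|^2$ of the CUE \cite{KS}. The exponent is also quadratic for one-cut macroscopic potentials \cite{BCL} and for the circular $\beta$-ensembles \cite{CMNN}.
For $\tau<1$ it is not, since $\psi(p)\sim\tau|p|^2$ as $p\to0$ and $\psi(p)=|p|^2+O(|p|)$ as $p\to\infty$. On the two axes,
\begin{equation}\label{eq:axes}
 \psi(s)=s^2-\frac{\arcsin^2(\sqrt{1-\tau}\,\sin\pi s)}{\pi^2},\qquad
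 \psi(it)=\frac{\arcsinh^2(\sqrt\tau\,\sinh\pi t)}{\pi^2}.
\end{equation}
Thus the exponents of the moments $\E|\det(1-\omega U)|^{2s}$ do not detect the potential when $s$ is an integer.

\subsection{Extreme values}

Suprema over $\T$ are taken over the points where $X_N$ is defined. The following is our main result.

\begin{theorem}\label{thm:max}
Fix $p\ne0$ with $\re p\ge0$. The minimum
\begin{equation}\label{eq:h}
 h(p)=\min_{\gamma>0}\frac{1+\psi(\gamma p)}{2\gamma}
\end{equation}
is attained at a unique point $\gamma_*$. As $N\to\infty$, in probability,
\begin{equation}\label{eq:max}
 \frac1{\log N}\sup_{\T}\re(pX_N)\to h(p),
\end{equation}
and for every fixed $\gamma>0$,
\begin{equation}\label{eq:free}
 \frac1{\log N}\log\int_\T e^{2\gamma\re(pX_N)}dm\to
 \begin{cases}\psi(\gamma p),&\gamma\le\gamma_*,\\ 2\gamma h(p)-1,&\gamma\ge\gamma_*.\end{cases}
\end{equation}
\end{theorem}

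This answers the question asked above. Set
\begin{equation}\label{eq:c}
 c(\tau)=\min_{x>0}\frac{\pi^2+\arcsinh^2(\sqrt\tau\,\sinh x)}{2\pi x}.
\end{equation}

\begin{cor}\label{cor:rigid}
Let $0\le\theta_1<\dots<\theta_N<2\pi$ be the eigenangles of $U$. In probability,
\begin{equation}
 \frac{N}{\log N}\max_{1\le k\le N}\Big|\theta_k-\frac{2\pi k}N\Big|\to2c(\tau),\qquad
 \frac1{\log N}\max_{\omega\in\T}\log|\det(1-\omega U)|\to1 .
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:axes}, $\psi(s)\ge s^2-\dist(s,\Z)^2\ge2s-1$ for real $s$, with equality at $s=1$. Hence $h(1)=1$, which gives the second limit.

Also by \eqref{eq:axes}, $h(\pm i)=c(\tau)$, so $\sup_\T|\im X_N|/\log N\to c(\tau)$.
Since $\im\log(1-e^{i\phi})=(\phi-\pi)/2$ for $0<\phi<2\pi$, we have
\[
 \im X_N(e^{-i\theta})-\im X_N(1)=\pi\,\#\{j:\theta_j<\theta\}-\frac{N\theta}2,\qquad 0\le\theta\le2\pi .
\]
The supremum of the modulus of the right-hand side is $\frac N2\max_k|\theta_k-\frac{2\pi k}N|+O(1)$.
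Finally, Theorem~\ref{thm:FH} gives $\Prob(|\im X_N(1)|>\epsilon\log N)\le CN^{\psi(it)-2\epsilon t}$, which tends to $0$ if $t>0$ is small.
\end{proof}

Hence the potential never changes the order $\log N/N$, but at resonance it can change the constant. We show in Section~\ref{sec:example} that $\sqrt\tau<c(\tau)<1$ when $\tau<1$. The value $\sqrt\tau$ is what \eqref{eq:h} would give for the Gaussian approximation $\psi(p)\approx\tau|p|^2$.

For the CUE, the maximum and the freezing transition \eqref{eq:free} were predicted in \cite{FHK} and established to leading order in \cite{ABB}. Lower order terms were obtained in \cite{PZ,CMN}.
Cook and Zeitouni \cite{CZ} found a non-Gaussian leading constant for random permutation matrices, where the mechanism is the cycle structure.
We are not aware of an earlier example among log-gases.
We do not obtain lower order terms in Theorem~\ref{thm:max} or the constant factor in Theorem~\ref{thm:FH}, and we do not treat the window $0<\dist(N,\Lambda\Z)=o(N)$.

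\subsection{A motivation}

Lemma 1 of \cite{Baik} shows that the Verblunsky coefficients of $w(u^\Lambda)$ are those of $w$, separated by blocks of $\Lambda-1$ zeros.
If we regard the eigenvalues as $N$ free fermions, then at resonance one of these isolated coefficients sits exactly at the Fermi level. It acts as a barrier with transmission probability $\tau$.
The second formula in \eqref{eq:axes} is indeed known in physics, for imaginary $t$, from the counting statistics of fermions at such a barrier \cite{MA,CMC}.
This analogy is not used in the proofs.

In Section~\ref{sec:limit} we show that $\log\Phi$ is almost additive over different scales and places, and we compute $\psi$.
In Section~\ref{sec:finite} we compare finite $N$ with the limit and prove Theorems~\ref{thm:szego} and~\ref{thm:FH}. Theorem~\ref{thm:max} is proved in Section~\ref{sec:max}.

\section{The limiting functional}\label{sec:limit}

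In this section $F$ and $G$ are analytic in a neighborhood of the closed disc, and $\cL(F)=\log\Phi(F-F(0))$. By \eqref{eq:cauchy},
\begin{equation}\label{eq:Lbound}
 0\le\cL(F)\le\sum k|f_k|^2 .
\end{equation}
Let $P$ be the orthogonal projection of $L^2(\T)$ onto the Hardy space $H^2$, and set
\[
 D_F=bP\bar b-P,\qquad b=b_F=e^{2i\im F}.
\]
As a difference of two orthogonal projections, $D_F$ is a self-adjoint contraction. Its kernel is $(b(u)\overline{b(v)}-1)/(1-u\bar v)$, and so
\begin{equation}\label{eq:kernel}
 |D_F(u,v)|\le2\,\frac{|F(u)-F(v)|}{|u-v|}.
\end{equation}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:det}
The second equality in \eqref{eq:szego} holds for all such $F$ with $F(0)=0$, and
\begin{equation}\label{eq:LD}
 \cL(F)=\sum_{k\ge1}k|f_k|^2-\sum_{k\ge1}\frac{(1-\tau)^k}{2k}\tr D_F^{2k}.
\end{equation}
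Moreover, $\cL(F\circ\varphi)=\cL(F)$ for every M\"obius automorphism $\varphi$ of the disc.
\end{lemma}

\begin{proof}
We use Okounkov's theorem \cite{Ok}, in the form \cite[(3.3)]{BO}. It states that under the probability measure proportional to $|s_\mu[F]|^2$, the set $\{\mu_j-j\}_{j\ge1}$ is a determinantal process on $\Z$ with kernel $\sum_{l\ge1}b_{j+l}\overline{b_{k+l}}$.
The number of its points in $\{0,1,\dots\}$ is $d(\mu)$, and the kernel restricted to this set is the trace class operator $HH^*$. Thus the mean of $\tau^{d(\mu)}$ is $\det(1-(1-\tau)HH^*)$.

For \eqref{eq:LD} it remains to check that $\tr D_F^{2k}=2\tr(HH^*)^k$. Let $Q=1-P$, and let $\mathsf T=PbP$ on $H^2$. We have
\[
 D_F^2=(PbQ)(PbQ)^*\oplus(QbP)(QbP)^* .
\]
The first block is $HH^*=1-\mathsf T\mathsf T^*$, and the second has the same nonzero eigenvalues as $1-\mathsf T^*\mathsf T$.
The operator $\mathsf T$ is the product of the invertible Toeplitz operators with symbols $e^{-\bar F}$ and $e^F$. Hence $\mathsf T\mathsf T^*$ and $\mathsf T^*\mathsf T$ are unitarily equivalent, and \eqref{eq:LD} follows.

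The first sum in \eqref{eq:LD} is a Dirichlet integral and is conformally invariant. The unitary map $f\mapsto\sqrt{\varphi'}\,f\circ\varphi$ commutes with $P$ and conjugates $D_F$ to $D_{F\circ\varphi}$. This proves the last claim.
\end{proof}

\subsection{Decoupling}

Set
\[
 \mathcal E(F,G)=|\cL(F+G)-\cL(F)-\cL(G)|,\qquad
 S_F(u)=\bigg(\int\Big|\frac{F(u)-F(v)}{u-v}\Big|^2dm(v)\bigg)^{1/2}.
\]
The point of the next bound is that it involves no exponential of $\|F\|_\infty$ or $\|G\|_\infty$.

\begin{lemma}\label{lem:dec}
We have $\mathcal E(F,G)\le\frac8\tau\int S_FS_G\,dm$.
\end{lemma}

\begin{proof}
The functions $(u^k-v^k)/(u-v)$ are orthogonal on $\T^2$ with squared norms $k$. Hence $\sum k|f_k|^2=\int S_F^2\,dm$, and by the Cauchy--Schwarz inequality the first sum in \eqref{eq:LD} contributes at most $2\int S_FS_G\,dm$ to $\mathcal E(F,G)$.

Set $A=D_F$ and $B=\bar b_GD_Gb_G$. Then $A+B=\bar b_GD_{F+G}b_G$, so $A$, $B$ and $A+B$ are self-adjoint contractions.
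The operators $C_k=(A+B)^k-A^k-B^k$ satisfy $C_1=0$ and
\[
 C_{k+1}=(A+B)C_k+AB^k+BA^k .
\]
Therefore $\|C_k\|_1\le2k\|AB\|_1$, and the second sum in \eqref{eq:LD} contributes at most $2\frac{1-\tau}\tau\|AB\|_1$.
Finally, $AB$ is the integral over $v\in\T$ of the rank one operators with kernels $A(\cdot,v)B(v,\cdot)$. So \eqref{eq:kernel} gives $\|AB\|_1\le4\int S_FS_G\,dm$.
\end{proof}

We parametrize a radius by hyperbolic length: $r_T=\tanh(T/2)$, so that $e^{-T}\le1-r_T\le2e^{-T}$. For $\omega\in\T$ and $0\le A\le B$ set
\[
 \ell^\omega_{A,B}(u)=\log(1-r_B\omega u)-\log(1-r_A\omega u).
\]
For a compact interval $I\subset[0,\infty)$, we say that $F$ is \emph{carried by $(\omega,I)$} if
\[
 F(u)=\int_Iq(T)\,\partial_T\log(1-r_T\omega u)\,dT
\]
for a bounded complex function $q$. We call $\|q\|_\infty$ the strength. For example, $p\ell^\omega_{A,B}$ is carried by $(\omega,[A,B])$ with strength $|p|$.

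\begin{lemma}\label{lem:tree}
Let $F$ and $G$ be carried by $(\omega,I)$ and $(\omega',I')$. The following hold with a constant $C$ depending only on $\tau$ and on a bound for the strengths.
\begin{itemize}
\item[(a)] If $I$ and $I'$ have disjoint interiors, then $\mathcal E(F,G)\le C$.
\item[(b)] If $|\omega-\omega'|\ge e^{-B}$ and $I'\subset[B',\infty)$ with $B'\ge B\ge0$, then $\mathcal E(F,G)\le Ce^{-(B'-B)/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_z(u)=\sqrt{1-|z|^2}/|1-zu|$. The difference quotient of $u/(1-zu)$ is $(1-zu)^{-1}(1-zv)^{-1}$, and $\partial_Tr_T=(1-r_T^2)/2$. Hence Minkowski's inequality gives
\[
 S_F\le\tfrac12\|q\|_\infty\int_Ik_{r_T\omega}\,dT .
\]
We claim that
\begin{equation}\label{eq:hell}
 \int k_zk_{z'}\,dm\le C\bigg(\frac{(1-|z|^2)(1-|z'|^2)}{|1-z\bar z'|^2}\bigg)^{1/4}.
\end{equation}
Since $k_z^2\,dm$ is the harmonic measure seen from $\bar z$, both sides are M\"obius invariant, and we may take $z'=0$. The left-hand side is then at most $C\sqrt{1-|z|^2}\,\log\frac e{1-|z|}$, which proves \eqref{eq:hell}.

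For $z=r_T\omega$ and $z'=r_{T'}\omega'$ we have $|1-z\bar z'|\ge\frac12\max(e^{-T},e^{-T'},|\omega-\omega'|)$.
So the right-hand side of \eqref{eq:hell} is always at most $Ce^{-|T-T'|/4}$. In case (b) it is also at most $Ce^{-|T-B|/4}e^{-(T'-B)/4}$. We integrate over $I\times I'$ and apply Lemma~\ref{lem:dec}.
\end{proof}

\subsection{The exponent}

\begin{lemma}\label{lem:psi}
For every fixed $p\in\C$, we have $\cL(p\ell^\omega_{A,B})=(B-A)\psi(p)+O(1)$, uniformly in $0\le A\le B$. The left-hand side does not depend on $\omega$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:det} we may take $\omega=1$. Composition with $\varphi(u)=(u+r_A)/(1+r_Au)$ turns $\ell^1_{A,B}$ into $\ell^1_{0,B-A}$ plus a constant.
So it suffices to study $l(T)=\cL(p\ell^1_{0,T})$. Lemma~\ref{lem:tree}(a) gives $|l(2T)-2l(T)|\le C$, and hence $|2^{-j}l(2^jT)-l(T)|\le C$ for all $j$.
It is therefore enough to prove that $l(T)/T\to\psi(p)$ as $T\to\infty$.
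The first sum in \eqref{eq:LD} equals $-|p|^2\log(1-r_T^2)=|p|^2T+O(1)$. We turn to the second sum.

We pass to the real line by $u=(i-x)/(i+x)$, and set $\epsilon=e^{-T}$. Up to an additive constant, $p\ell^1_{0,T}$ becomes
\[
 F(x)=p\log(x+i\epsilon)-p\log(x+i).
\]
The operator $P$ becomes the projection onto the Hardy space of the upper half plane, and $D=D_F$ has the kernel $(b(x)\overline{b(y)}-1)/(2\pi i(y-x))$.
Let $D_0$ be the operator obtained in the same way from $F_0(x)=p\log(x+i0)$. Set $J=\{\epsilon<|x|<1\}$ and $D_J=1_JD_01_J$. We claim that
\begin{equation}\label{eq:HS}
 \|D-D_J\|_2=O(1).
\end{equation}
The measure $dx\,dy/(x-y)^2$ is invariant under $x\mapsto-\epsilon/x$. On $J$ we have $F-F_0=p\log(1+i\epsilon/x)-p\log(x+i)$. The first term is a Lipschitz function of $\epsilon/x\in[-1,1]$ and the second is a Lipschitz function of $x\in[-1,1]$. So $J\times J$ contributes $O(1)$ to the squared norm.
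For $|y|\le\epsilon$ and $a\in\{\epsilon,1\}$, scaling gives
\[
 \int_\R\frac{|\log(x+ia)-\log(y+ia)|^2}{(x-y)^2}\,dx\le\frac Ca .
\]
So the strip $|y|\le\epsilon$ contributes $O(1)$. The same holds for $|y|\ge1$, because $F(-\epsilon/x)+F(x)$ is constant. By the symmetry between $x$ and $y$ we obtain \eqref{eq:HS}.

Next we diagonalize $D_0$. Identify $L^2(\R)$ with $L^2(\R;\C^2)$ through $f\mapsto e^{y/2}(f(e^y),f(-e^y))$. Then $D_0$ becomes the convolution with a continuous matrix function of size $O(e^{-|y|/2})$, and $J$ becomes the interval $(-T,0)$.
The Hardy space consists of the superpositions of the functions $(x+i0)^{-1/2+i\xi}$, $\xi\in\R$. Hence the Fourier symbol of $P$ is the orthogonal projection of $\C^2$ onto the vector $(1,-ie^{-\pi\xi})$.
Write $p=s+it$. The function $e^{2i\im F_0}$ equals $|x|^{2it}$ for $x>0$ and $e^{2\pi is}|x|^{2it}$ for $x<0$. So the symbol of $D_0+P$ is the projection onto $(1,-ie^{2\pi is-\pi(\xi-2t)})$.
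The difference of the projections onto $v,v'\in\C^2$ has eigenvalues $\pm|\det(v,v')|/(|v||v'|)$. The symbol of $D_0$ therefore has eigenvalues $\pm\sqrt{\sigma(\xi)}$, where
\begin{equation}\label{eq:sigma}
 \sigma(\xi)=\frac{\cosh2\pi t-\cos2\pi s}{\cosh2\pi(\xi-t)+\cosh2\pi t}.
\end{equation}
Write $\tr D_J^{2k}$ as a cyclic integral over $(-T,0)^{2k}$ and pass to the differences of the variables. Dominated convergence gives the usual Szeg\H{o}-type limit $T^{-1}\tr D_J^{2k}\to\frac1{2\pi}\int2\sigma^kd\xi$.

In particular $\|D_J\|_2^2=O(T)$, and $\|D\|_2^2=O(T)$ by \eqref{eq:HS}. Since both operators are contractions, \eqref{eq:HS} also gives $\tr D^{2k}-\tr D_J^{2k}=O(k\sqrt T)$.
As $\tr D^{2k}\le\|D\|_2^2$ and $\tau>0$, we may take the limit term by term in \eqref{eq:LD}:
\[
 \lim_{T\to\infty}\frac{l(T)}T=|p|^2+\frac1{2\pi}\int_\R\log\frac{\cosh2\pi\xi+\tau\cosh2\pi t+(1-\tau)\cos2\pi s}{\cosh2\pi\xi+\cosh2\pi t}\,d\xi .
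\]
Finally,
\[
 \frac1{2\pi}\int_\R\log\frac{\cosh2\pi\xi+y}{\cosh2\pi\xi+1}\,d\xi=\cA(y),\qquad y>-1 .
\]
Indeed, both sides are analytic and vanish at $y=1$, and their derivatives agree for $y>1$ because $\int_\R(\cosh x+\cosh a)^{-1}dx=2a/\sinh a$. Since $\cA(\cosh2\pi t)=t^2$, the limit is $\psi(p)$.
\end{proof}

The Schur measure attached to $p\ell^1_{0,T}$ is a $z$-measure (see \cite[Example 3]{BO}), and the computation of \eqref{eq:sigma} is closely related to Olshanski's spectral analysis of the Whittaker kernel \cite{Ol}.

\section{Comparison with finite $N$}\label{sec:finite}

Set $M(F)=\E\,e^{2\re\tr F(U)}$. Let $M_0(F)$ be the same quantity for $V=0$, and set $\cR(F)=\log(M(F)/M_0(F))$. If $F$ is analytic near the closed disc and $F(0)=0$, then \eqref{eq:cauchy} and the orthogonality of characters give Gessel's formula
\begin{equation}\label{eq:gessel}
 M_0(F)=\sum_{\mu:\ \mu_{N+1}=0}|s_\mu[F]|^2\le e^{\sum k|f_k|^2}.
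\end{equation}
The first lemma uses only the boundedness of the potential.

\begin{lemma}\label{lem:rank}
Let $x\mapsto F_x$ be a $C^1$ path in $C(\T)$ such that $G_x=\partial_xF_x$ is a rational function of degree at most $k$. Then
\[
 |\partial_x\cR(F_x)|\le2k\|V\|_\infty\,\rho_x\le2k\|V\|_\infty\|G_x\|_\infty .
\]
Here $\rho_x$ is the supremum of $\|G_xQ\|/\|Q\|$ over nonzero polynomials $Q$ of degree less than $N$ and over $y\in[0,1]$, the norms being those of $L^2(|e^{F_x}|^2e^{-yV_\Lambda}dm)$.
\end{lemma}

\begin{proof}
Let $Z(x,y)$ be the partition function of the ensemble with weight $|e^{F_x}|^2e^{-yV_\Lambda}$. Then $\partial_x\cR(F_x)=\int_0^1\partial_y\partial_x\log Z\,dy$.
This ensemble is determinantal, and its kernel is the orthogonal projection $\Pi$ onto the polynomials of degree less than $N$. The standard covariance formula gives
\[
 \partial_y\partial_x\log Z=-\Cov\big(\tr V_\Lambda(U),\,2\re\tr G_x(U)\big)=-2\re\tr\big(\Pi V_\Lambda(1-\Pi)G_x\Pi\big).
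\]
Write $G_x=A/B$ with $\deg A,\deg B\le k$ and $B\neq0$ on $\T$. The space $\{Q/B:\deg Q<N+k\}$ has dimension $N+k$ and contains the ranges of $\Pi$ and of $G_x\Pi$. Hence $(1-\Pi)G_x\Pi$ has rank at most $k$. Its norm is at most $\rho_x$, and the result follows.
\end{proof}

The second lemma uses the periodicity. Its proof borrows a classical device from the theory of polynomial approximation of analytic functions.

\begin{lemma}\label{lem:comp}
Let $R>1$, let $F$ be analytic near $\{|u|\le R\}$ with $F(0)=0$, and set $F^\zeta(u)=F(\zeta u)$. Then
\[
 \big|M(F)^{1/2}-\Phi(F)^{1/2}\big|\le R^{-L}\Big(\max_{|\zeta|=R}M(F^\zeta)^{1/2}+\Phi(F^R)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $a(\zeta)=\sum a_k\zeta^k$ be analytic near $\{|\zeta|\le R\}$ with values in a Hilbert space. With the Poisson kernel $\mathsf P(\omega)=\sum_{j\in\Z}R^{-|j|}\omega^j$, we have
\[
 a(1)-\sum_{k<L}\big(1-R^{2(k-L)}\big)a_k=R^{-L}\int a(R\omega)\,\omega^{-L}\,\mathsf P(\omega)\,dm(\omega).
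\]
The norm of the right-hand side is at most $R^{-L}\max_{|\zeta|=R}\|a(\zeta)\|$.
Apply this to $a(\zeta)=e^{\tr F(\zeta U)}\in L^2(\Prob)$ and to $a(\zeta)=(\zeta^{|\mu|}\tau^{d(\mu)/2}s_\mu[F])_\mu\in\ell^2$.
By \eqref{eq:cauchy} and Lemma~\ref{lem:schur}, the two sums over $k<L$ have the same norm. The triangle inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:szego}]
Take $R=2$. By \eqref{eq:gessel} and Lemma~\ref{lem:rank} for the path $xF^\zeta$, $0\le x\le1$, the quantity $M(F^\zeta)$ is bounded uniformly in $N$ and $|\zeta|=2$. Lemma~\ref{lem:comp} gives $M(F)=\Phi(F)+O(2^{-L})$, and Lemma~\ref{lem:det} completes the proof of \eqref{eq:szego}.

The Laplace transforms converge everywhere, so the traces converge in distribution together with their moments. The limit is Gaussian if $\tau=1$.
Since $\tr U=s_{(1)}$ and $(\tr U)^2=s_{(2)}+s_{(1,1)}$, Lemma~\ref{lem:schur} shows that the limit $\xi$ of $\tr U$ has $\E\xi=\E\xi^2=0$, $\E|\xi|^2=\tau$ and $\E|\xi|^4=2\tau$. A Gaussian variable would have $\E|\xi|^4=2\tau^2$.
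\end{proof}

\begin{lemma}\label{lem:meso}
Fix $\delta>0$ and $p_1,\dots,p_k\in\C$. For $F(u)=\sum_{i=1}^kp_i\log(1-z_iu)$ we have $M(F)=(1+o(1))\Phi(F)$, uniformly in $|z_i|\le1-N^{\delta-1}$.
\end{lemma}

\begin{proof}
Take $R=1+\frac12N^{\delta-1}$, so that $1-R|z_i|\ge\frac12N^{\delta-1}$. For $|\zeta|=R$, Lemma~\ref{lem:rank} for the path $F^{x\zeta}$, $0\le x\le1$, gives
\[
 |\cR(F^\zeta)|\le2k\|V\|_\infty\sum_i|p_i|\log\frac1{1-R|z_i|}=O(\log N).
\]
With \eqref{eq:gessel} and \eqref{eq:Lbound}, this shows that $M(F^\zeta)$ and $\Phi(F^R)$ are at most $N^C$. Since $R^{-L}\le e^{-cN^\delta}$ and $\Phi(F)\ge1$, Lemma~\ref{lem:comp} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FH}]
Write $p=s+it$ and $F_{r,\omega}(u)=p\log(1-r\omega u)$. We first treat a radius $r$ with $1-r\asymp1/N$, and then move to $r=1$.

\emph{Step 1.} By \eqref{eq:cauchy}, the sum of $|s_\mu[F_{r,\omega}]|^2$ over $|\mu|=k$ is $\binom{k+|p|^2-1}kr^{2k}$. For $r\le e^{-1/N}$, the sum in \eqref{eq:gessel} contains all $\mu$ with $|\mu|\le1/\log(1/r)$. Hence
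\begin{equation}\label{eq:CUEr}
 M_0(F_{r,\omega})\asymp(1-r)^{-|p|^2},\qquad 0<r\le e^{-1/N}.
\end{equation}
Lemmas~\ref{lem:psi} and~\ref{lem:rank} give, for all $r<1$,
\begin{equation}\label{eq:two}
 \Phi(F_{r,\omega})\asymp(1-r)^{-\psi(p)},\qquad|\partial_r\cR(F_{r,\omega})|\le\frac C{1-r}.
\end{equation}
Let $K\ge1$ and $r=e^{-2K/N}$. Set $A=\max_\omega M(F_{r,\omega})^{1/2}$ and $B=\Phi(F_{r,\omega})^{1/2}$.
Since $1-r\le2(1-\sqrt r)$, \eqref{eq:CUEr} and \eqref{eq:two} show that replacing $r$ by $\sqrt r$ changes $A$ and $B$ by factors bounded independently of $K$. So Lemma~\ref{lem:comp} with $R=e^{K/N}$ gives
\[
 \big|M(F_{r,\omega})^{1/2}-B\big|\le Ce^{-KL/N}(A+B)
\]
for all $\omega$, with $C$ independent of $K$. Fix $K$ so that $Ce^{-KL/N}\le\frac14$. Then $A\le\frac53B$, and therefore $M(F_{r,\omega})^{1/2}\ge\frac13B$. Thus $M(F_{r,\omega})\asymp N^{\psi(p)}$ at $r=e^{-2K/N}$.

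\emph{Step 2.} For the CUE and $s>-\frac12$ it is known \cite{KS} that
\[
 M_0(F_{1,\omega})=\prod_{j=1}^N\frac{\Gamma(j)\Gamma(j+2s)}{|\Gamma(j+p)|^2}\asymp N^{|p|^2}.
\]
This has the same order as \eqref{eq:CUEr} at $r=e^{-2K/N}$. We also have
\begin{equation}\label{eq:elem}
 \tfrac12|1-z|\le|1-rz|\le|1-z|+1-r,\qquad |z|\le1 .
\end{equation}
Hence $M(F_{r,\omega})$ and $M_0(F_{r,\omega})$ are continuous at $r=1$ by dominated convergence. In view of \eqref{eq:two} and Lemma~\ref{lem:rank}, it remains to show that $\int_{1-1/N}^1\rho_r\,dr=O(1)$.

Let $1-1/N\le r<1$. Only the size of the potential matters now, so we may rotate and take $\omega=1$. The weight in Lemma~\ref{lem:rank} is comparable to $|1-ru|^{2s}$.
Let $Q$ have degree less than $N$ and satisfy $\int|Q|^2|1-ru|^{2s}dm=1$. The function $Q(z)(1-rz)^s$ has norm $1$ in $H^2$, so
\[
 |Q(z)|\le|1-rz|^{-s}(1-|z|^2)^{-1/2},\qquad|z|<1 .
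\]
The same bound holds for the reversed polynomial $z^{N-1}\overline{Q(1/\bar z)}$. Together with \eqref{eq:elem}, these bounds give $|Q(z)|\le CN^s\big|1-|z|^2\big|^{-1/2}$ on the circle $|z-1|=2/N$.
On this circle $|z|^2-1=\frac4N(\cos\phi+\frac1N)$ with $\phi=\arg(z-1)$, so the mean of $|Q|$ over it is $O(N^{s+1/2})$. By Cauchy's formula, $|Q(z)|^2\le CN^{2s+1}$ for $|z-1|\le1/N$.

Set $s_0=\min(s,0)$. For $u\in\T$ with $|u-1|\le1/N$ we have $|1-ru|^{2s}\le CN^{2s_0-2s}|1-ru|^{2s_0}$. For the other $u\in\T$ we have $|1-ru|^{-2}\le4N^2$. Therefore
\[
 \int|Q|^2|1-ru|^{2s-2}dm\le4N^2+CN^{2s_0+1}\int|1-ru|^{2s_0-2}dm\le CN^2\big(N(1-r)\big)^{2s_0-1}.
\]
Hence $\rho_r\le CN(N(1-r))^{s_0-1/2}$. Since $s_0>-\frac12$, the integral of $\rho_r$ is bounded.
\end{proof}

\section{The maximum}\label{sec:max}

If $\re q\ge0$, then $e^{qX_N}$ is a bounded analytic function in the disc. So the supremum of its modulus over the disc equals the supremum over $\T$. The upper bound rests on a deterministic inequality of Nikolskii type.

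\begin{lemma}\label{lem:nik}
Let $q\ne0$ and $\re q\ge0$. For all $u_1,\dots,u_N\in\T$,
\[
 \sup_{|z|<1}e^{2\re(qX_N(z))}\le C_qN\int_\T e^{2\re(qX_N)}dm .
\]
\end{lemma}

\begin{proof}
Set $f=e^{qX_N}$. We have $\re(zX_N'(z))\le N/2$ in the disc. Along the spiral $z_y=ze^{-y\bar q}$, $y\ge0$, which stays in the disc,
\[
 \partial_y\log|f(z_y)|^2=-2|q|^2\re\big(z_yX_N'(z_y)\big)\ge-|q|^2N .
\]
Hence $|f(z)|^2\le e^{|q|^2}|f(z_y)|^2$ for $0\le y\le1/N$.
If $\re q>0$, we take $y=1/N$ and use $|f(z_y)|^2\le\|f\|_{H^2}^2/(1-|z_y|^2)$.
If $\re q=0$, the points $z_y$ sweep an angle $|q|/N$ on the circle of radius $|z|$, and the mean of $|f|^2$ over that circle is at most $\|f\|^2_{H^2}$.
\end{proof}

Fix $p$ as in Theorem~\ref{thm:max}, and set
\[
 g(\gamma)=\psi(\gamma p),\qquad \Theta(\gamma)=\gamma g'(\gamma)-g(\gamma),\qquad Z(\gamma)=\int_\T e^{2\gamma\re(pX_N)}dm .
\]
By \eqref{eq:psi}, $g$ is even and real analytic, $g(0)=0$, and $g(\gamma)=\gamma^2|p|^2+O(\gamma)$ as $\gamma\to\infty$. By Theorem~\ref{thm:FH} and H\"older's inequality it is convex on $[0,\infty)$, and hence strictly convex there. So $\Theta$ is strictly increasing on $[0,\infty)$.
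The function in \eqref{eq:h} tends to infinity at both ends of $(0,\infty)$ and has derivative $(\Theta-1)/(2\gamma^2)$. It therefore has a unique minimizer $\gamma_*$, and
\begin{equation}\label{eq:star}
 \Theta(\gamma_*)=1,\qquad g'(\gamma_*)=2h(p),\qquad g(\gamma_*)=2\gamma_*h(p)-1 .
\end{equation}

For the lower bound we use Kistler's multiscale second moment method \cite{Ki}, which was applied to the CUE in \cite{ABB}. As in \cite{PZ,LP}, we work with exponential moments at points inside the disc. We say that an event holds with high probability if its probability tends to $1$.

\begin{lemma}\label{lem:lower}
Let $0<\gamma<\gamma_*$ and $\epsilon>0$. Then $Z(\gamma)\ge N^{g(\gamma)-\epsilon}$ with high probability.
\end{lemma}

\begin{proof}
Fix an integer $K\ge2$ and set $T=\frac{\log N}{K+1}$. For $0\le j<K$ define
\[
 Y_j(\omega)=2\re\big(p\tr\ell^\omega_{jT,(j+1)T}(U)\big).
\]
Their sum is $2\re(pX_N(r_{KT}\omega))$. Lemma~\ref{lem:meso} with $\delta=\frac1{K+1}$ applies to every fixed linear combination of the $Y_j(\omega)$ and $Y_j(\omega')$, and we use it for each expectation below. By Lemmas~\ref{lem:tree}(a) and~\ref{lem:psi}, for fixed real $\gamma_j$,
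\begin{equation}\label{eq:multi}
 \E\,e^{\sum_j\gamma_jY_j(\omega)}\asymp e^{T\sum_jg(\gamma_j)}.
\end{equation}
Choose $v>g'(\gamma)$ such that $\kappa:=\gamma v-g(\gamma)<1$. This is possible because $\Theta(\gamma)<1$. Let $\Phi_*=\Phi(\gamma p\ell^1_{T,KT})\asymp e^{(K-1)Tg(\gamma)}$, and set
\[
 \cW(\omega)=\frac1{\Phi_*}\prod_{j=1}^{K-1}e^{\gamma Y_j(\omega)},\qquad
 \widetilde\cW(\omega)=\cW(\omega)\prod_{j=1}^{K-1}1_{\{Y_j(\omega)\le vT\}},\qquad
 \mathcal Z=\int\widetilde\cW\,dm .
\]

\emph{First moment.} We have $\E\cW(\omega)=1+o(1)$. By \eqref{eq:multi}, for a small fixed $\eta>0$,
\[
 \E\big[\cW(\omega)1_{\{Y_j(\omega)>vT\}}\big]\le Ce^{T(g(\gamma+\eta)-g(\gamma)-\eta v)}\to0 .
\]
Hence $\E\mathcal Z\to1$.

\emph{Second moment.} If $|\omega-\omega'|\ge e^{-T/2}$, Lemma~\ref{lem:tree}(b) with $B=T/2$ and $B'=T$ gives $\E[\cW(\omega)\cW(\omega')]=1+o(1)$.
If $e^{-T}\le|\omega-\omega'|<e^{-T/2}$, the same lemma with $B=B'=T$ bounds this expectation by a constant. These pairs have measure $o(1)$.

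For any other pair, let $k$ be the largest element of $\{1,\dots,K-1\}$ with $|\omega-\omega'|<e^{-kT}$. The truncation gives
\[
 \widetilde\cW(\omega')\le\frac{e^{k\gamma vT}}{\Phi_*}\prod_{j=k+1}^{K-1}e^{\gamma Y_j(\omega')}.
\]
If $k=K-1$ the product is empty. Otherwise $|\omega-\omega'|\ge e^{-(k+1)T}$, and we apply Lemma~\ref{lem:tree}(b) with $B=B'=(k+1)T$ and then Lemma~\ref{lem:psi}. In both cases
\[
 \E\big[\widetilde\cW(\omega)\widetilde\cW(\omega')\big]\le\frac{C}{\Phi_*}\,e^{k\gamma vT+(K-1-k)Tg(\gamma)}\le Ce^{k\kappa T}.
\]
The pairs with a given $k$ have measure $O(e^{-kT})$. Since $\kappa<1$, they contribute $o(1)$. Hence $\E\mathcal Z^2\le1+o(1)$, and $\mathcal Z\to1$ in probability.

\emph{The first scale.} The pointwise $H^2$ bound for $e^{-pX_N}$ in the disc of radius $r_{2T}$ gives
\[
 \max_\omega e^{-Y_0(\omega)}\le Ce^T\int e^{-Y_0-Y_1}dm .
\]
By \eqref{eq:multi} and Markov's inequality, $\min_\omega Y_0(\omega)\ge-C_1T$ with high probability, where $C_1=2+2g(1)$ does not depend on $K$.

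The mean of $|e^{\gamma pX_N}|^2$ over a circle increases with the radius. Therefore, with high probability,
\[
 Z(\gamma)\ge\int e^{\gamma\sum_{j=0}^{K-1}Y_j}\,dm\ge e^{-\gamma C_1T}\,\Phi_*\,\mathcal Z\ge c\,N^{\frac{(K-1)g(\gamma)-\gamma C_1}{K+1}} .
\]
The result follows by taking $K$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Set $W=\sup_\T\re(pX_N)$. Here $o(1)$ denotes terms that tend to $0$ in probability.
Theorem~\ref{thm:FH} and Markov's inequality give $Z(\gamma)\le N^{g(\gamma)+o(1)}$ for every $\gamma>0$. With Lemma~\ref{lem:lower}, this proves \eqref{eq:free} for $\gamma<\gamma_*$.

By Lemma~\ref{lem:nik}, $e^{2\gamma_*W}\le CNZ(\gamma_*)$, and hence $W\le(h(p)+o(1))\log N$.
For $0<\gamma'<\gamma<\gamma_*$ we have $Z(\gamma)\le e^{2(\gamma-\gamma')W}Z(\gamma')$, and so
\[
 \frac{2W}{\log N}\ge\frac{g(\gamma)-g(\gamma')}{\gamma-\gamma'}-o(1).
\]
Letting $\gamma',\gamma\to\gamma_*$ and using \eqref{eq:star}, we obtain \eqref{eq:max}. Finally, for $\gamma\ge\gamma_*$,
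\[
 \frac{e^{2\gamma W}}{CN}\le Z(\gamma)\le e^{2(\gamma-\gamma_*)W}Z(\gamma_*).
\]
The left-hand side is $N^{2\gamma h(p)-1+o(1)}$, and by \eqref{eq:star} the right-hand side is at most $N^{2\gamma h(p)-1+o(1)}$.
\end{proof}

\section{Example}\label{sec:example}

We first record the basic properties of the constant \eqref{eq:c}.

\begin{lemma}
The function $c$ is strictly increasing on $(0,1]$, $c(1)=1$, and $c(\tau)>\sqrt\tau$ for $\tau<1$. As $\tau\to0$, we have $c(\tau)\sim\pi/\log(1/\tau)$.
\end{lemma}

\begin{proof}
The quotient in \eqref{eq:c} is strictly increasing in $\tau$, and for $\tau=1$ its minimum is $1$, at $x=\pi$.
For $\tau<1$, convexity gives $\sqrt\tau\sinh x>\sinh(\sqrt\tau x)$. So the quotient exceeds $(\pi^2+\tau x^2)/(2\pi x)\ge\sqrt\tau$.

Now let $\lambda=\log(1/\tau)\to\infty$ and write $x=\lambda/2+y$. At $y=-\sqrt\lambda$ the quotient is $(1+o(1))\pi/\lambda$. For $y\le\sqrt\lambda$ it is at least $\pi/(\lambda+2\sqrt\lambda)$. For $y\ge\sqrt\lambda$ it is at least $(y-1)^2/(\pi\lambda+2\pi y)$, which is bounded below by a positive constant.
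\end{proof}

Take the potential $V(e^{i\theta})=-a\cos\theta$, $a>0$, of \cite[Section 2]{Baik}, and let $\Lambda=N$, so that there is one well for each eigenvalue. In terms of modified Bessel functions, $\pi_1(z)=z-I_1(a)/I_0(a)$. Hence
\[
 \tau=1-\frac{I_1(a)^2}{I_0(a)^2}<1,\qquad\text{and}\qquad \tau\sim\frac1a\quad\text{as }a\to\infty .
\]
By Corollary~\ref{cor:rigid}, wells of any depth lower the constant in \eqref{eq:ABB}. If we first let $N\to\infty$ and then $a\to\infty$, the constant behaves like
\[
 2c(\tau)\sim\frac{2\pi}{\log a}.
\]
The Gaussian approximation would give $2/\sqrt a$. Thus deep wells are far less effective against the largest displacement than against the variance.

If instead there are two wells for each eigenvalue, so that $\Lambda=2N$, then we are in the non-resonant regime. In this case \eqref{eq:ABB} holds with the constant $2$ for every fixed $a$.

\end{document}
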